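# Double Robustness Forces Optimal Transport: Uniqueness of the Conditional Quantile Comparator

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional quantile comparator (CQC) was proposed as a treatment effect that describes the whole outcome distribution and can still be estimated doubly robustly. We ask which other estimands can do this. Call an effect measure *full* if it has a null value and, given the outcome law in either arm, its values correspond one-to-one with the possible laws in the other arm. For a scalar outcome, we prove that the CQC is, up to relabelling, the only full effect measure that is doubly robust. We assume no continuity, monotonicity or invariance, and we do not assume that the effect is a map between outcomes. For a vector outcome, we prove that a full, shift-equivariant effect measure is doubly robust if and only if it is the optimal transport map for a quadratic cost. The main step is a converse to Brenier's theorem, which derives the quadratic cost without assuming a cost function or rotational symmetry. Finally, we estimate the conditional transport map with error of the order of an oracle rate plus a product of nuisance errors, assuming smoothness of the map alone. The oracle rate is minimax optimal, up to a logarithm for bivariate outcomes.

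## 1 Introduction

Much of the theory of heterogeneous treatment effects rests on the observation that an effect can be simple even when the outcomes are not. Doubly robust learners exploit this for the conditional average treatment effect (CATE). Their error is that of a regression on the effect itself, plus a product of nuisance errors [14]. In a randomised experiment the product vanishes, however irregularly the outcomes depend on the covariates.

The CATE only compares means. The conditional quantile treatment effect (CQTE) compares whole distributions, but its debiased estimators still need accurate estimates of the individual quantiles [13]. Givens, Reeve, Liu and Reluga [9] responded by changing the estimand. Their conditional quantile comparator sends an untreated outcome to the treated outcome of the same conditional rank. It is a conditional version of Doksum's shift function [7], and it also underlies Robins's structural distribution models [24]. They gave a doubly robust estimator, and later a direct one [10].

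This leaves open whether the CQC is one convenient choice among many. It also leaves open what should replace it when several outcomes are measured and there are no ranks to match.

Earlier work on choosing an effect measure has mostly concerned binary outcomes or contrasts of means. It identifies collapsibility [4, 11] and variation independence from the baseline [19] as desirable and often conflicting properties. Rotnitzky, Smucler and Robins [21] characterise the real-valued parameters whose one-step estimators have product bias. For vector outcomes, optimal transport has been adopted to define quantiles [3] and counterfactuals [6, 23], and its minimax theory without covariates is well developed [12, 16]. Those works take the transport formulation and its cost as modelling choices. We derive both from a requirement on estimation.

This paper makes four contributions:

- For scalar outcomes, the CQC is the only full, doubly robust effect measure (Theorem 1).
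- For vector outcomes, the full, shift-equivariant, doubly robust measures are exactly the quadratic optimal transport maps (Theorem 2).
- Brenier's theorem has a converse in every dimension (Theorem 3).
- A convex program estimates the conditional transport map doubly robustly, at the minimax rate up to a logarithm in one case (Theorem 4).

## 2 Set-up

We observe independent copies of $(Y,X,A)$, with outcome $Y\in\mathbb R^p$, covariates $X\in[0,1]^d$ and treatment $A\in\{0,1\}$. Write $\pi(x)=\mathbb P(A=1\mid X=x)$, and let $P_{a,x}$ be the law of $Y$ given $X=x$ and $A=a$. We call $P_{0,x}$ the *baseline* and $\bar P_a=\mathbb E P_{a,X}$ the *pooled* laws. Under unconfoundedness these are laws of potential outcomes.

Let $\mathcal P$ be the set of laws on $\mathbb R^p$ with a strictly positive $C^\infty$ density. We write $g_\#P$ for the image of $P$ under $g$, and $P+a$ for its translate by $a$. The distance
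$$d_{BL}(P,Q)=\sup\Big\{\int f\,d(P-Q):\ |f|\le1,\ \mathrm{Lip}(f)\le 1\Big\}$$
metrises weak convergence.

We use two results on optimal transport.

**Existence and uniqueness** [2, 17]. If $P$ is absolutely continuous and $Q$ is any law, there is a $P$-a.e. unique gradient of a convex function that sends $P$ to $Q$. This *Brenier map* induces the only coupling of $P$ and $Q$ with cyclically monotone support.

**Regularity** [5]. If $P,Q\in\mathcal P$, the Brenier map is a $C^\infty$ diffeomorphism of $\mathbb R^p$.

### 2.1 Introducing full effect measures

An *effect measure* is any function $\Psi:\mathcal P\times\mathcal P\to\Theta$, where $\Theta$ is an arbitrary set. The conditional effect at $x$ is $\Psi(P_{0,x},P_{1,x})$. Two measures are *equivalent* if each is a one-to-one function of the other.

**Definition 1 (Full measure).** $\Psi$ is *full* if, for every $P\in\mathcal P$, the maps $\Psi(P,\cdot)$ and $\Psi(\cdot,P)$ are bijections from $\mathcal P$ onto $\Theta$, and $\Psi(P,P)$ does not depend on $P$. We then write $\theta\cdot P$ for the unique $Q$ with $\Psi(P,Q)=\theta$.

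Injectivity says that the effect loses no distributional information. Surjectivity is variation independence: knowing the effect places no restriction on either arm taken alone. This is what allows a simple effect to coexist with an arbitrary baseline. The last condition gives "no effect" a single value.

**Definition 2 (Shift equivariance).** $\Psi$ is *shift-equivariant* if $\Psi(P,Q)=\Psi(P',Q')$ implies $\Psi(P+a,Q+b)=\Psi(P'+a,Q'+b)$ for all $a,b\in\mathbb R^p$.

### 2.2 Exploring the definitions

**Example 1 (Scalar measures).** Let $p=1$, and let $F_0,F_1$ be the two distribution functions. The CQC $F_1^{-1}\circ F_0$ is full. So is the probability–probability curve $F_1\circ F_0^{-1}$, which is equivalent to the ROC curve. The mean difference fails injectivity, and $F_1-F_0$ fails surjectivity.

**Example 2 (Transport comparators).** For a symmetric positive definite matrix $M$, let $\Psi^M(P,Q)$ be the unique map of the form $M^{-1}\nabla\phi$, with $\phi$ convex, that sends $P$ to $Q$. When second moments are finite, it minimises $\mathbb E(Y_1-Y_0)^\top M(Y_1-Y_0)$ over couplings. By the two results above, $\Psi^M$ is full and shift-equivariant, with $g\cdot P=g_\#P$. For $p=1$ it is the CQC.

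### 2.3 Double robustness

A *study* is a law of $(Y,X,A)$ for which $x\mapsto(P_{0,x},P_{1,x})$ takes finitely many values in $\mathcal P^2$. The corresponding strata are unknown, and there may be any number of them, of any shape. Finiteness avoids measurability questions about $\Theta$ and is not used in our positive results.

We score an effect value by how well it predicts the treated law in each stratum:
$$L(\theta)=\mathbb E\,d_{BL}(\theta\cdot P_{0,X},\,P_{1,X}).$$
This loss does not depend on how $\Theta$ is labelled. It vanishes exactly when the conditional effect equals $\theta$ almost surely.

An estimator $\hat\theta_n$ uses $n$ observations and nuisance estimates $\hat\pi$ and $\hat P_{a,x}$. We treat the latter as fixed, as under sample splitting. We require $\hat\theta_n\cdot P$ to be measurable for each $P$.

**Definition 3 (Doubly robust measure).** A full measure is *doubly robust* if some estimator satisfies $\mathbb E L_n(\hat\theta_n)\to0$ along every sequence of studies and nuisance estimates, indexed by $n$, such that:

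- (a) $\bar P_0$ converges in total variation and $\bar P_1$ converges weakly, to probability laws;
- (b) the effect is asymptotically constant, meaning $\inf_\theta L_n(\theta)\to0$;
- (c) $\pi$ and $\hat\pi$ stay uniformly away from $0$ and $1$, and
$$\mathbb E\Big[|\hat\pi(X)-\pi(X)|\,\max_a d_{BL}(\hat P_{a,X},P_{a,X})\Big]\to0 .$$

This is the qualitative content of a bound of the form "oracle error plus product of nuisance errors". It asks only for consistency, and only at the simplest effects.

## 3 Characterising doubly robust measures

### 3.1 Scalar outcomes

**Theorem 1.** *Let $p=1$. A full effect measure is doubly robust if and only if it is equivalent to the CQC.*

The necessity proof uses only fair-coin experiments with an exactly constant effect and at most three strata. Finely interleaved strata cannot be told apart from their mixture, so each effect value must act affinely on baselines. An affine bijection of $\mathcal P$ must come from a diffeomorphism of the outcome space. A factorisation into reflections then shows that these diffeomorphisms are exactly the increasing ones. All proofs are in Appendix A.

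**Remark 1.** Interleaving also explains the difficulty with the CQTE. Take two equally likely strata with untreated laws $N(\pm c,1)$ and treated laws $N(\pm c,4)$. Both have effect $\Phi^{-1}(3/4)$ at the upper quartile, while the pooled effect there tends to $0$ as $c\to\infty$. So even a constant CQTE cannot be estimated uniformly consistently in an experiment.

**Remark 2.** If the outcome takes finitely many values, the affine bijections of the simplex are permutations. No full measure is then doubly robust. For binary outcomes this is the familiar conflict between the risk difference and ratio, which are collapsible, and the odds ratio, which is variation independent. Theorem 1 says that for a continuous outcome the conflict has exactly one resolution.

### 3.2 Vector outcomes

**Theorem 2.** *Let $p\ge1$. A full, shift-equivariant effect measure is doubly robust if and only if it is equivalent to $\Psi^M$ for a symmetric positive definite $M$. The matrix $M$ is unique up to a positive factor.*

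The only remaining choice is therefore a Euclidean norm on the outcome space. Some equivariance is needed when $p\ge2$, since one could otherwise apply $\Psi^M$ after a nonlinear change of coordinates.

The theorem also shows that two properties of the CQC cannot be kept for vector outcomes.

**Corollary 1.** *Let $p\ge2$, and let $\Psi$ be full, shift-equivariant and doubly robust.*

1. *Whether two strata have the same effect can depend on the units of a single outcome coordinate.*
2. *With three arms, $\Psi(P_0,P_2)$ is not a function of $\Psi(P_0,P_1)$ and $\Psi(P_1,P_2)$.*

### 3.3 A converse to Brenier's theorem

Theorem 2 rests on the following deterministic result.

**Theorem 3.** *Suppose that each absolutely continuous law $P$ and each law $Q$ on $\mathbb R^p$ are assigned a Borel map $T_{P,Q}$, defined $P$-a.e., with these properties.*

- *(T1) $T_{P,Q}$ sends $P$ to $Q$.*
- *(T2) If $T=T_{P,Q}$ and $P'\ll P$, then $T_{P',T_\#P'}=T$ holds $P'$-a.e.*
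- *(T3) $T_{P+a,Q+b}(y)=T_{P,Q}(y-a)+b$.*
- *(T4) If $P_n\to P$ in total variation and $Q_n\to Q$ weakly, then $T_{P_n,Q_n}\to T_{P,Q}$ in $P$-probability.*

*Then there is an invertible matrix $M$, unique up to a positive factor, such that every $MT_{P,Q}$ is the gradient of a convex function. If $T_{P,P}$ is the identity for some $P\in\mathcal P$, then $M$ is symmetric positive definite.*

Condition (T2) says that reweighting the population does not change the reported map. None of the conditions mentions a cost, monotonicity or rotations. We know of no earlier characterisation of this kind.

The proof studies finitely supported $Q$. Two atoms must split the space along a hyperplane. Three and four atoms force the normal of that hyperplane to depend linearly on the difference between the atoms. The resulting partitions are the power diagrams of semi-discrete transport [1]. Passing from pairwise separating hyperplanes to a linear representation is an idea familiar from social choice and decision theory [8, 25].

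## 4 Estimation procedure

We now let the effect vary with $x$ and make double robustness quantitative. For simplicity we take $M=I$. Put $\Omega=[0,1]^p$ and $\Omega'=[-1,2]^p$.

**Assumption 1.** For constants $B$, $s>1$ and $\gamma>0$:

- (a) $\pi,\hat\pi\in[1/B,1-1/B]$, and $X$ has a density with values in $[1/B,B]$.
- (b) $P_{0,x}$ and $\hat P_{0,x}$ are laws on $\Omega$ with densities in $[1/B,B]$.
- (c) $P_{1,x}=g^*(\cdot|x)_\#P_{0,x}$, where $g^*=\nabla_y\phi_0$ and $B^{-1}I\preceq\nabla_y^2\phi_0\preceq BI$ on $\Omega'\times[0,1]^d$.
- (d) The Hölder norms $\|g^*(\cdot|x)\|_{C^s}$ and $\|g^*(y|\cdot)\|_{C^\gamma}$ are at most $B$.

The propensity score and the densities need not be continuous in any variable. Define
$$r_n=n^{-1/\{2+d/\gamma+(p-2)_+/s\}}\quad(p\ne2),\qquad r_n=(n/\log n)^{-1/(2+d/\gamma)}\quad(p=2).$$

### 4.1 Estimating the transport comparator

We use the semi-dual objective, as in [12], with inverse propensity weights. It becomes doubly robust once each candidate potential is centred under the estimated baseline.

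Take the tensor product of two spaces: splines in $y$ of degree $\lceil s\rceil+2$ and mesh $h\asymp r_n^{1/s}$, and piecewise polynomials in $x$ of degree $\lceil\gamma\rceil$ and mesh $h'\asymp r_n^{1/\gamma}$. Both meshes are reciprocals of integers. Let $\mathcal F$ consist of the members that satisfy, on $\Omega'\times[0,1]^d$,
$$\phi(0,x)=0,\qquad|\nabla_y\phi|\le2B,\qquad(2B)^{-1}I\preceq\nabla_y^2\phi\preceq2BI .$$

**Algorithm 1 (Doubly robust estimation of $g^*$).**

1. Obtain $\hat\pi$ and $\hat P_{0,x}$ from an independent sample.
2. For $\phi\in\mathcal F$, set $c_\phi(x)=\int\phi(y,x)\,d\hat P_{0,x}(y)$ and $\phi^\dagger(z,x)=\max_{y\in\Omega'}\{\langle y,z\rangle-\phi(y,x)\}$.
3. Let $\hat\phi\in\mathcal F$ minimise the sample mean of
$$\frac{1-A}{1-\hat\pi(X)}\{\phi(Y,X)-c_\phi(X)\}+\frac{A}{\hat\pi(X)}\{\phi^\dagger(Y,X)+c_\phi(X)\}.$$
4. Return $\hat g=\nabla_y\hat\phi$.

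Step 3 minimises a convex function over a compact, convex, finite-dimensional set. No estimate of the treated law is needed.

### 4.2 Finite sample bound

Let $\|\cdot\|$ be the Lebesgue $L^2$ norm on $\Omega\times[0,1]^d$. We measure the nuisance errors by
$$e(x)=\sup\Big\{\int u\,d(\hat P_{0,x}-P_{0,x}):\int_\Omega|\nabla u|^2\le1\Big\},\qquad b^2=\int(\hat\pi-\pi)^2(x)\,e(x)^2\,dx .$$
For $p=1$, $e(x)$ is the $L^2$ distance between the two distribution functions.

**Theorem 4.** *Under Assumption 1, for all sufficiently large $n$,*
$$\mathbb E\|\hat g-g^*\|^2\le C\,(r_n^2+b^2),$$
*where $C$ and the threshold for $n$ depend only on $B,s,\gamma,p,d$.*

*For $B$ large enough, every estimator has worst-case mean squared error at least $c\,n^{-2/\{2+d/\gamma+(p-2)_+/s\}}$, even when the propensity score and the baseline are known.*

The bound in [9] requires smoothness of a contrast of distribution functions, whereas Theorem 4 requires it only of the comparator. The bound in [10], for scalar outcomes and linear parametrisations, controls squared error by the first power of a nuisance product. Here the product is squared. Without covariates, our exponent is that of [12].

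## 5 Limitations

The uniqueness results concern full measures. Doubly robust summaries that discard information, or that constrain the baseline, certainly exist. We also require variation independence from each arm, and we have not classified measures that are variation independent of the baseline only.

For $p\ge2$, necessity uses nearly constant effects and sharply concentrated strata. It does not exclude other maps, such as triangular rearrangements, in models that impose uniform smoothness on the outcome densities.

Theorem 4 assumes bounded outcomes and known smoothness, and it leaves a logarithmic gap when $p=2$. We do not claim that its nuisance term is optimal, and we report no experiments. Finally, a comparator compares distributions. Our results do not imply that it gives any individual's counterfactual outcome.

## 6 Conclusion

An effect measure that keeps all distributional information, leaves each arm unrestricted and is doubly robust must be a map between outcomes. For a scalar outcome that map is the CQC. For a vector outcome, shift equivariance makes it a quadratic optimal transport map. In both cases it can be estimated at a rate set by its own smoothness, plus a product of nuisance errors.

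## A Additional theory

### A.1 From double robustness to transport maps

Throughout this subsection $\Psi$ is full and doubly robust. A *list* is a finite family of pairs $(P^i,Q^i)\in\mathcal P^2$ with positive weights $w_i$ summing to one. Its pooled pair is $(\sum w_iP^i,\sum w_iQ^i)$, and its loss is $\sum w_i\,d_{BL}(\theta\cdot P^i,Q^i)$.

The first lemma hides strata at a fine scale, in the spirit of [20].

**Lemma 1.** *Let $P_n,Q_n\in\mathcal P$, with $P_n$ convergent in total variation and $Q_n$ weakly convergent. For each $n$ take two lists, with losses $L_n$ and $L_n'$, whose pooled pairs are within $o(1/n)$ of $(P_n,Q_n)$ in total variation. If $\inf L_n\to0$ and $\inf L_n'\to0$, then there are $\theta_n$ with $L_n(\theta_n)+L_n'(\theta_n)\to0$.*

*Proof.* Take $X$ uniform, $\pi=\hat\pi=1/2$, and $\hat P_{a,x}$ standard Gaussian. Split the first coordinate of $X$ into $n^3$ equal intervals. In each interval, lay out the strata of the first list in proportions $w_i$, and rotate the layout cyclically by an independent uniform amount.

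Every realisation is a study with loss $L_n$, and every sequence of realisations satisfies (a)–(c) of Definition 3. Hence $\mathbb EL_n(\hat\theta_n)\to0$ uniformly over realisations, and so also on average over them.

With probability at least $1-1/n$, no two observations fall in the same interval. Given such covariates, the stratum labels are independent with probabilities $w_i$. The averaged law of the sample is therefore within $o(1)$, in total variation, of its law under the one-stratum study $(P_n,Q_n)$.

As $L_n\le2$, we get $\mathbb EL_n(\hat\theta_n)\to0$ under that study. The same holds for $L_n'$. Take for $\theta_n$ a value of $\hat\theta_n$ at which $L_n+L_n'$ is at most its mean. ∎

The next lemma says that $\Psi$ is collapsible. It is the analogue of the convex level set condition in elicitation [18].

**Lemma 2.** *For every $\theta$, the map $P\mapsto\theta\cdot P$ is an affine bijection of $\mathcal P$.*

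*Proof.* Bijectivity is part of fullness. Let $P=\lambda P^1+(1-\lambda)P^2$ and $R=\lambda\,\theta\cdot P^1+(1-\lambda)\,\theta\cdot P^2$, with $0<\lambda<1$.

Take as first list the baselines $P^1,P^2,P$, each with effect $\theta$, and with weights $\lambda/2$, $(1-\lambda)/2$ and $1/2$. Take as second list its pooled pair $(P,(R+\theta\cdot P)/2)$. Each list has a constant effect. Lemma 1 gives $\theta_n$ such that $\theta_n\cdot P$ converges both to $\theta\cdot P$ and to $(R+\theta\cdot P)/2$. Hence $R=\theta\cdot P$. ∎

We now prove a smooth version of the Banach–Lamperti theorem [15].

**Lemma 3.** *Every affine bijection $\Lambda$ of $\mathcal P$ has the form $P\mapsto g_\#P$ for a unique $C^\infty$ diffeomorphism $g$.*

*Proof.* Let $\mathcal C$ be the cone of positive, smooth, integrable functions. Extend $\Lambda$ from densities to $\mathcal C$ by homogeneity, and then to a linear bijection of $V=\mathcal C-\mathcal C$. This space contains $C_c^\infty$, and the extension preserves integrals.

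If $u\in V$ is nonnegative, then $u+\varepsilon f\in\mathcal C$ for $f\in\mathcal C$ and $\varepsilon>0$. Letting $\varepsilon\to0$ gives $\Lambda u\ge0$. The same holds for $\Lambda^{-1}$.

Fix $z$. The positive functional $u\mapsto\Lambda u(z)$ on $C_c^\infty$ is a Radon measure $\mu_z$. Suppose its support has two points. Then there are disjointly supported $u_1,u_2\ge0$ with $\Lambda u_i(z)>0$, and a nonzero bump $k\ge0$ lying below both $\Lambda u_i$. This gives $0\le\Lambda^{-1}k\le\min(u_1,u_2)=0$, a contradiction. So $\mu_z$ is a multiple of a point mass.

Each $f\in\mathcal C$ admits $\tilde f\in\mathcal C$ with $\tilde f/f\to\infty$ at infinity. For any $\varepsilon>0$, all sufficiently wide cut-offs $\chi$ satisfy $0\le f(1-\chi)\le\varepsilon\tilde f$. Positivity then gives $\Lambda f(z)=\int f\,d\mu_z$. Since $\Lambda f>0$, we obtain
$$\Lambda f(z)=J(z)f(S(z)),\qquad J(z)>0 .$$

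Apply this to the densities $f_0$ of $N(0,I)$ and $f_i$ of its unit shift in coordinate $i$. Then $S_i=\tfrac12+\log(\Lambda f_i/\Lambda f_0)$, so $S$ is smooth and determined by $\Lambda$. The same argument for $\Lambda^{-1}$ gives a smooth map $g$, and composing the two formulas shows that $g=S^{-1}$. Preservation of integrals gives $J=|\det DS|$. ∎

We may thus identify $\Theta$ with a set $\mathcal G$ of diffeomorphisms containing the identity, such that
$$\text{for all }P,Q\in\mathcal P,\text{ exactly one }g_{P,Q}\in\mathcal G\text{ sends }P\text{ to }Q.\tag{1}$$

**Lemma 4.** *Let $P_n,Q_n\in\mathcal P$, with $P_n\to P$ in total variation and $Q_n\to Q$ weakly. Then $g_{P_n,Q_n}$ converges in $P$-probability, to a limit depending only on $(P,Q)$.*

*Proof.* By the Cauchy criterion, it suffices to take two such sequences, with maps $g_n$ and $g_n'$, and show that $g_n-g_n'\to0$ in $P$-probability. By (1), replacing the second pair by $(P_n,(g_n')_\#P_n)$ does not change $g_n'$, and it preserves the limits. So assume that both sequences have baseline $P_n$, with treated laws $Q_n,Q_n'\to Q$.

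Choose couplings $(Z,Z')$ of $Q_n$ and $Q_n'$ with $\mathbb E\min(1,|Z-Z'|)\to0$. Choose $\eta\le1/n$ so that convolution with $N(0,\eta^2I)$ changes both laws by at most $n^{-2}$ in total variation. Write $N_z=N(z,\eta^2I)$. Discretising the coupling gives finitely many points $(z_i,z_i')$ and weights $w_i$ such that:

- $\sum w_iN_{z_i}$ and $\sum w_iN_{z_i'}$ are within $2n^{-2}$ of $Q_n$ and $Q_n'$ in total variation;
- $\sum w_i\min(1,|z_i-z_i'|)\to0$.

Consider the lists with weights $w_i$ and pairs
$$\big((g_n^{-1})_\#N_{z_i},\,N_{z_i'}\big)\qquad\text{and}\qquad\big(((g_n')^{-1})_\#N_{z_i'},\,N_{z_i'}\big).$$
Both pooled pairs are within $O(n^{-2})$ of $(P_n,Q_n')$. The first loss tends to zero at $g_n$, and the second vanishes at $g_n'$. Lemma 1 gives $k_n\in\mathcal G$ at which both losses tend to zero.

In stratum $i$ of the first list, use the test function $\min(1,|\cdot-z_i|)$. For $W_i\sim N_{z_i}$, and because $\eta\to0$, this yields
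$$\sum_i w_i\,\mathbb E\min\big(1,|k_n(g_n^{-1}(W_i))-W_i|\big)\to0 .$$
Hence $\int\min(1,|k_n-g_n|)\,dP_n\to0$. The second list gives the same for $g_n'$. The claim follows since $P_n\to P$ in total variation. ∎

**Proposition 1.** *If $\Psi$ is also shift-equivariant, then $g_{P,Q}$ extends to a rule satisfying (T1)–(T4).*

*Proof.* The set $\mathcal P$ is dense in total variation among absolutely continuous laws, and weakly dense among all laws. Define $T_{P,Q}$ as the limit of $g_n=g_{P_n,Q_n}$ in Lemma 4. Then (T1) passes to the limit, and (T4) follows by a diagonal argument.

Shift equivariance says that $y\mapsto g(y-a)+b$ belongs to $\mathcal G$ whenever $g$ does. This gives (T3).

For (T2), let $P'\ll P$ and take $P_n'\in\mathcal P$ converging to $P'$ in total variation. Then $g_n\to T$ in $P'$-probability, so $Q_n'=(g_n)_\#P_n'\to T_\#P'$ weakly. By (1), $g_{P_n',Q_n'}=g_n$. Its limit is therefore both $T$ and $T_{P',T_\#P'}$. ∎

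### A.2 Proof of the converse to Brenier's theorem

**Lemma 5.** *Let $S\subsetneq\mathbb R^p$ be closed, with $S+S\subseteq S$ and $S\cup(-S)=\mathbb R^p$. Then $S$ is a closed half-space with $0$ on its boundary.*

*Proof.* Let $a\in S$ and $k\ge2$. If $a/k\notin S$, then $-a/k\in S$, and so $a/k=a+(k-1)(-a/k)\in S$, a contradiction. Thus $S$ is a closed convex cone. Being proper, it lies in a half-space through $0$. As $S\cup(-S)=\mathbb R^p$, it contains the interior of that half-space. ∎

#### Proof of Theorem 3

Let $\Gamma$ be the standard Gaussian law. Call a map *admissible* if it equals $T_{\Gamma,Q}$ for some $Q$. By (T2), $T_{P,Q}$ is admissible whenever $P$ has a positive density. By (T3), admissibility is preserved by translating the argument or the value. Condition (T2) also gives:

> (U) Two admissible maps that send an absolutely continuous law $P$ to the same law agree $P$-a.e.

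We write $v\parallel w$ if $v$ is a positive multiple of $w$.

**Step 1: two atoms.** Fix $a\ne0$. Consider the sets $H=T^{-1}(a)$, where $T$ is admissible and takes the two values $0$ and $a$, each on a set of positive measure.

Any two such sets $H,H'$ are nested up to null sets. Otherwise a law giving mass $1/2$ to each of $H\setminus H'$ and $H'\setminus H$ would contradict (U). In particular, $H$ is comparable with each of its translates.

Lemma 5 therefore applies to $\{v:H+v\subseteq H\text{ a.e.}\}$. This set equals $\{v:\langle\xi,v\rangle\ge0\}$ for a unit vector $\xi$. The indicator of $H$ is then invariant along $\xi^\perp$ and nondecreasing along $\xi$, so $H$ is a half-space with inner normal $\xi$.

Nested half-spaces share their normal, which we call $\xi(a)$. By translation, every half-space with this normal occurs. Subtracting $a$ from the values shows that $\xi(-a)=-\xi(a)$. Applying (T4) to $(\delta_0+\delta_a)/2$ shows that $\xi$ is continuous.

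**Step 2: finitely many atoms.** Let $T$ be admissible with finitely many values $z_i$, taken on cells $C_i$ of positive measure. Let $P=\Gamma(\cdot\mid C_i\cup C_j)$. Some half-space with inner normal $\xi(z_i-z_j)$ has $P$-mass $P(C_i)$. By (U), $T$ agrees $P$-a.e. with the corresponding two-valued map.

Hence there are affine functions $\ell_{ij}=-\ell_{ji}$, with gradients $\xi(z_i-z_j)$, such that $\ell_{ij}\ge0$ a.e. on $C_i$. Since the cells partition the space, up to null sets
$$C_i=\{y:\ell_{ij}(y)\ge0\text{ for all }j\ne i\}.$$
We use these closed polyhedra from now on. They cover $\mathbb R^p$.

A point at which $\ell_{ij},\ell_{jk},\ell_{ki}$ are all positive, or all negative, lies in none of $C_i,C_j,C_k$. This gives:

> (V) Suppose that $C_i,C_j,C_k$ cover a neighbourhood of $y$, that $\ell_{ij}(y)=\ell_{ki}(y)=0$, and that these two functions have independent gradients. Then $\ell_{jk}(y)=0$.

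Indeed, if $\ell_{jk}(y)\neq0$, a small move from $y$ gives all three functions the same strict sign.

**Step 3: three atoms.** Let $a,b,c$ be nonzero with $a+b+c=0$, and take three atoms with these successive differences. No vector $v$ has positive inner product with all of $\xi(a),\xi(b),\xi(c)$, since otherwise $tv$ would lie in no cell for large $t$.

By Fubini's theorem, for almost every $v$ the set $\{a:\langle\xi(a),v\rangle=0\}$ is null. For such $v$, let $K=\{a\ne0:\langle\xi(a),v\rangle>0\}$. This set is open and disjoint from $-K$, and $K\cup(-K)$ is dense.

By the first paragraph, the open set $K+K$ misses $-K$, so it lies in $\overline K$. Lemma 5 applies to $\overline K$. Thus $K$ lies in an open half-space through $0$, and we deduce
$$0\in\operatorname{conv}\{a_1,\dots,a_k\}\quad\Longrightarrow\quad0\in\operatorname{conv}\{\xi(a_1),\dots,\xi(a_k)\}.\tag{2}$$
If (2) failed, a nonempty open set of vectors $v$ would have every $a_i$ in $K$.

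Applying (2) to $a$ and $-ta$ gives $\xi(ta)=\xi(a)$ for $t>0$. Applying it to three vectors gives, for independent $a,b$ with $\xi(a)\ne-\xi(b)$,
$$\xi(sa+tb)\in\operatorname{cone}\{\xi(a),\xi(b)\}\qquad(s,t>0).\tag{3}$$

If $p=1$, then $\xi(a)\parallel Ma$ with $M=\pm1$, and we go to Step 7. Otherwise fix a two-dimensional subspace $E$. By continuity and oddness, there are $a,b\in E$ with $\xi(a),\xi(b)$ independent. Let $F$ be their span.

By (3), $\xi$ maps each of the four quadrants $\operatorname{cone}\{\pm a,\pm b\}$ into the corresponding quadrant of $F$, preserving betweenness of directions. It is therefore a continuous monotone surjection between the two circles of directions. All but countably many directions of $F$ have a single preimage direction. Call such preimages *simple*.

**Step 4: four atoms.** Choose pairwise independent $u_1,u_2,u_3\in E$ with simple directions and $u_1+u_2+u_3=0$. Put $e_i=\xi(u_i)$. The $e_i$ are pairwise independent by simplicity, and they positively span $F$ by (2).

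Let $(i,j)$ range over $(1,2),(2,3),(3,1)$. By (3) and simplicity, there are continuous functions $f_{ij}:(0,\infty)\to(0,\infty)$ with
$$\xi(t_iu_i-t_ju_j)\parallel f_{ij}(t_i/t_j)\,e_i-e_j .$$
These three normals are pairwise independent, since they lie in distinct, non-opposite open sectors cut out by the lines $\mathbb Re_i$. We claim that for all $t_1,t_2,t_3>0$,
$$f_{12}(t_1/t_2)\,f_{23}(t_2/t_3)\,f_{31}(t_3/t_1)=1.\tag{4}$$

Take an admissible $T$ with the four values $z_0=0$ and $z_i=t_iu_i$. All normals lie in $F$, so the cells are cylinders over $F$ and we may argue in that plane. The cell $C_0$ is a nondegenerate triangle.

Near its vertex $\{\ell_{i0}=\ell_{j0}=0\}$, only $C_0,C_i,C_j$ are present. By (V), $\ell_{ij}$ vanishes at that vertex. Hence
$$\ell_{ij}\parallel f_{ij}(t_i/t_j)\,\ell_{i0}-\ell_{j0}.\tag{5}$$
In particular, the line $\ell_{ij}=0$ enters the region $\{\ell_{i0}>0,\ \ell_{j0}>0\}$ at that vertex. So it bisects a small disc outside $C_0$, with one half in $C_i$ and the other in $C_j$.

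Now remove the central cell. Put $P'=\Gamma(\cdot\mid C_0^c)$ and $P_n=(1-1/n)P'+\Gamma/n$. The maps $T_{P_n,T_\#P'}$ are admissible and take the three values $z_1,z_2,z_3$. By (V), their three separating lines are concurrent.

By (T2) and (T4), these maps converge to $T$ in $P'$-probability. Their separating lines have the same normals as the $\ell_{ij}$, and the three discs force the offsets to converge. Hence $\ell_{12},\ell_{23},\ell_{31}$ have a common zero.

At that point, (5) gives $f_{ij}(t_i/t_j)\,\ell_{i0}=\ell_{j0}$ for all three pairs. The functions $\ell_{10},\ell_{20},\ell_{30}$ have no common zero, because $C_0$ is nondegenerate. This proves (4), which is Ceva's relation for $C_0$.

**Step 5: linearity on planes.** After taking logarithms, (4) is Pexider's equation for continuous functions. Its solutions are $f_{ij}(r)=c_{ij}r^\kappa$, with a common $\kappa$ and $c_{12}c_{23}c_{31}=1$. Rescaling the $e_i$ and using oddness, we obtain
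$$\xi(t_iu_i-t_ju_j)\parallel t_i^\kappa e_i-t_j^\kappa e_j\qquad(i\ne j).\tag{6}$$
Continuity at $u_i$ gives $\kappa>0$. By (6), the circle map $\xi$ is differentiable with nonzero derivative away from the directions $\pm u_i$. Repeating the argument with three other simple lines shows that this also holds at $\pm u_i$.

Write $e_3=-\alpha e_1-\beta e_2$, with $\alpha,\beta>0$. For small $s$, define $\sigma(s)$ by $\xi(u_1+su_2)\parallel e_1+\sigma(s)e_2$. For $s<0$, (6) gives $\sigma(s)=-|s|^\kappa$. Since $u_1-tu_3=(1+t)u_1+tu_2$, it also gives $\sigma(s)\sim\beta s^\kappa$ as $s\downarrow0$.

A finite nonzero derivative at $0$ forces $\kappa=\beta=1$. The same argument at $u_2$ gives $\alpha=1$. So $u_i\mapsto e_i$ defines a linear isomorphism $M_E:E\to F$, and $\xi(a)\parallel M_Ea$ on $E\setminus\{0\}$.

**Step 6: linearity on $\mathbb R^p$.** For $p=2$ this is Step 5. For $p\ge3$, $\xi$ induces a continuous self-map of real projective space that sends each line bijectively onto a line. It is injective, and hence surjective by invariance of domain and compactness.

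The fundamental theorem of projective geometry says that such a bijection is induced by an invertible matrix $M$. By continuity, after changing the sign of $M$ if necessary, $\xi(a)\parallel Ma$ for all $a\ne0$.

**Step 7: convex potentials.** Let $T$ be admissible with finitely many values. Across a facet shared by $C_i$ and $C_j$, the map $MT$ jumps by $M(z_i-z_j)$. This is a positive multiple of the normal pointing into $C_i$. The distributional Jacobian of $MT$ is therefore symmetric and positive semidefinite, so $MT$ is the gradient of a convex function. (This step is a case of the Saks–Yu theorem [22].)

For general $(P,Q)$, take $P_n=(1-1/n)P+\Gamma/n$ and finitely supported $Q_n\to Q$. By (T4), a subsequence of $MT_{P_n,Q_n}$ converges $P$-a.e. to $MT_{P,Q}$. The limit is cyclically monotone on a set of full $P$-measure. By Rockafellar's theorem it is $P$-a.e. the gradient of a convex function.

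Any other matrix $M'$ with this property satisfies $M'a\parallel\xi(a)\parallel Ma$ for all $a\neq0$, as the two-valued maps show. So $M'$ is a positive multiple of $M$. Finally, if $y\mapsto My$ is a convex gradient, the invertible matrix $M$ is symmetric positive definite. ∎

### A.3 Double robustness of transport comparators

The following stability property is standard. We prove it in the form we need.

**Lemma 6.** *Let $P_n,Q_n\in\mathcal P$ converge weakly to $P,Q$, with $P$ absolutely continuous. Then their Brenier maps $g_n$ converge $P$-a.e. to the Brenier map $g$ from $P$ to $Q$.*

*Proof.* The couplings $(\mathrm{id},g_n)_\#P_n$ are tight, and every limit has cyclically monotone support. So they converge to $(\mathrm{id},g)_\#P$.

Let $G$ be the set of $y$ at which the potential of $g$ is differentiable and $(y,g(y))$ lies in the support of this limit. Then $P(G)=1$ and $g$ is continuous on $G$. Each $y'\in G$ admits $y_n'\to y'$ with $g_n(y_n')\to g(y')$.

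Let $y\in G$ be a Lebesgue density point of $G$. Suppose that, along a subsequence, $g_n(y)-g(y)$ has norm at least $\varepsilon$ and direction tending to a unit vector $u$. Choose $y'\in G$ with $\langle u,y'-y\rangle>\frac34|y'-y|$ and $|g(y')-g(y)|<\varepsilon/4$. Let $u_n$ be the direction of $y_n'-y$. For large $n$, monotonicity gives
$$\varepsilon/2\le\langle g_n(y)-g(y),u_n\rangle\le\langle g_n(y_n')-g(y),u_n\rangle<\varepsilon/4,$$
a contradiction. ∎

**Proposition 2.** *Each $\Psi^M$ is doubly robust.*

*Proof.* Lemma 6 applies to $\Psi^M$ after multiplying the treated outcome by $M$. Let $P,Q$ be the limits in Definition 3(a), and let $g$ be the corresponding map. Note that $P$ is absolutely continuous.

With $\hat\pi_1=\hat\pi$ and $\hat\pi_0=1-\hat\pi$, form the signed measures
$$\hat\mu_a=\frac1n\sum_{i=1}^n\Big[\frac{\mathbf 1\{A_i=a\}}{\hat\pi_a(X_i)}(\delta_{Y_i}-\hat P_{a,X_i})+\hat P_{a,X_i}\Big].$$
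Uniformly over $f$ with $|f|\le1$ and $\mathrm{Lip}(f)\le1$, the estimate $\int f\,d\hat\mu_a$ of $\int f\,d\bar P_a$ has variance $O(1/n)$. Its bias is at most a constant times the product in (c).

Take a countable convergence-determining family $(f_k)$ of such functions, and put $\rho(\mu,\nu)=\sum_k2^{-k}|\int f_k\,d(\mu-\nu)|$. From a countable weakly dense subset of $\mathcal P$, choose $\hat R_a$ within $1/n$ of minimising $\rho(\cdot,\hat\mu_a)$. Then $(\hat R_0,\hat R_1)\to(P,Q)$ weakly, in probability. By Lemma 6, $\hat g=\Psi^M(\hat R_0,\hat R_1)$ satisfies $\mathbb E\int\min(2,|\hat g-g|)\,dP\to0$.

By (b), there are comparators $g_n$ with $L_n(g_n)\to0$. Convexity of $d_{BL}$ gives $(g_n)_\#\bar P_0\to Q$, so $g_n\to g$ holds $P$-a.e. by Lemma 6. Finally,
$$L_n(\hat g)\le L_n(g_n)+\int\min(2,|\hat g-g_n|)\,d\bar P_0 .$$
The right side tends to zero in mean, because $\bar P_0\to P$ in total variation. ∎

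### A.4 Proofs of the characterisations

Sufficiency in both theorems is Proposition 2. We prove necessity.

#### Proof of Theorem 1

Lemmas 2 and 3 give a family $\mathcal G$ that contains the identity and satisfies (1). For $P\in\mathcal P$ with distribution function $F$, let $\sigma_P=F^{-1}\circ(1-F)$.

For any diffeomorphism $g$, the only diffeomorphisms sending $P$ to $g_\#P$ are $g$ and $g\circ\sigma_P$. Exactly one of them lies in $\mathcal G$. Using this twice,
$$g\in\mathcal G\iff g\circ\sigma_P\circ\sigma_{P'}\in\mathcal G\qquad\text{for all }P,P'\in\mathcal P.$$

A unit translation is a product of two reflections, so it has the form $\sigma_P\circ\sigma_{P'}$ with Gaussian $P,P'$. Its smooth conjugates have this form too, since $k\circ\sigma_P\circ k^{-1}=\sigma_{k_\#P}$.

Every increasing diffeomorphism without fixed points is such a conjugate. Indeed, its orbit space is a smooth circle, and a diffeomorphism of that circle onto $\mathbb R/\mathbb Z$ lifts to a conjugacy. Hence $\mathcal G$ is closed under right composition with these maps.

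Now let $g$ be any increasing diffeomorphism, and put $k(y)=\log(e^y+e^{g(y)})$. This is an increasing diffeomorphism lying strictly above both $g$ and the identity. Neither $k$ nor $k^{-1}\circ g$ has a fixed point. Therefore $g=\mathrm{id}\circ k\circ(k^{-1}\circ g)\in\mathcal G$. By (1), $g_{P,Q}$ is always the increasing rearrangement. ∎

#### Proof of Theorem 2

Proposition 1 gives a rule satisfying (T1)–(T4), with $T_{P,P}=\mathrm{id}$. By Theorem 3, $g_{P,Q}=\Psi^M(P,Q)$ for a symmetric positive definite $M$. The extended rule is determined by the equivalence class of $\Psi$, so $M$ is unique up to a positive factor. ∎

#### Proof of Corollary 1

Let $\Psi=\Psi^M$ and $D=\operatorname{diag}(2,1,\dots,1)$. If applying $D$ to both arms preserved equality of effects, then $\mathcal G$ would be closed under $g\mapsto D\circ g\circ D^{-1}$. These conjugates are the comparators for $D^{-1}MD^{-1}$, which is not proportional to $M$. This contradicts uniqueness and proves the first claim.

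If the second claim failed, $\mathcal G$ would be closed under composition. Its linear members are the positive operators that are self-adjoint for the inner product defined by $M$. The product of two non-commuting ones is not self-adjoint. ∎

### A.5 Proof of Theorem 4

Constants $c,C$ depend only on $B,s,\gamma,p,d$. Gradients are taken in $y$, and $\mathbb P_n$ denotes the sample mean.

**Approximation.** Normalise $\phi_0(0,x)=0$. Apply a spline quasi-interpolant to $\phi_0$ in $y$, then the piecewise polynomial projection in $x$, and subtract the value at $y=0$. The result $\bar\phi$ satisfies
$$\sup|\nabla\bar\phi-g^*|\le C(h^s+h'^\gamma)\le Cr_n .$$
Since $s>1$, interpolation between the two bounds in Assumption 1(d) gives $\nabla^2\phi_0$ a uniform modulus of continuity in $(y,x)$. Hence $\nabla^2\bar\phi-\nabla^2\phi_0\to0$ uniformly, and $\bar\phi\in\mathcal F$ for large $n$.

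**Rewriting the loss.** Let $U=Y$ if $A=0$, and define $U\in\Omega$ by $g^*(U|X)=Y$ if $A=1$. Given $(X,A)$, the law of $U$ is $P_{0,X}$. Put
$$W=\frac{1-A}{1-\hat\pi(X)}-\frac A{\hat\pi(X)},\qquad D_\phi(u,x)=\max_{y\in\Omega'}\{\langle y-u,g^*(u|x)\rangle-\phi(y,x)+\phi(u,x)\}.$$
Up to a term free of $\phi$, the loss in Algorithm 1 equals
$$W\{\phi(U,X)-c_\phi(X)\}+\frac A{\hat\pi(X)}D_\phi(U,X).$$

Let $w=g^*(u|x)-\nabla\phi(u,x)$, so that $|w|\le3B$. Strong convexity gives $D_\phi\le B|w|^2$. For $u\in\Omega$, the choice $y=u+w/(3B)\in\Omega'$ gives $D_\phi\ge2|w|^2/(9B)$.

Compare the empirical losses of $\hat\phi$ and $\bar\phi$, and write $v=\hat\phi-\bar\phi$. We obtain
$$\mathbb P_n\big[A|\nabla v(U,X)|^2\big]\le Cr_n^2+C\,\big|\mathbb P_n[W(v-c_v)]\big|.\tag{7}$$**The quadratic term.** The components of $\nabla v$ are polynomials of bounded degree on cells of volume $h^ph'^d$. Because $s>1$,
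$$nh^ph'^d\ge c\,r_n^{-2+\min(p,2)/s},$$
which grows as a positive power of $n$. Apply the matrix Chernoff inequality in each cell and take a union bound. With probability at least $1-1/n$, the left side of (7) is then at least $c\|\nabla v\|^2$, simultaneously for all $v$ in the tensor product space.

**The linear term.** We have $\mathbb E[W|X]=(\hat\pi-\pi)/\{\hat\pi(1-\hat\pi)\}$, and $U$ is independent of $A$ given $X$. For deterministic $v$, the Cauchy–Schwarz inequality gives
$$|\mathbb E[W(v-c_v)]|\le Cb\,\|\nabla v\|.$$

Let $u_1,\dots,u_N$ be a basis of the mean-zero splines on $\Omega$ that is orthonormal for $\int_\Omega|\nabla u|^2$. Here $N\le Ch^{-p}$. The nonzero Neumann eigenvalues of the cube satisfy $\lambda_k\asymp k^{2/p}$, so the min–max principle gives
$$\sum_j\int_\Omega u_j^2\le C\sum_{k\le N}k^{-2/p}.$$

Let $(q_l)$ be an $L^2$-orthonormal basis of the piecewise polynomials in $x$. Adding a function of $x$ to $v$ leaves $v-c_v$ unchanged. We may therefore expand $v$ in the products $u_jq_l$, and the squared coefficients sum to $\|\nabla v\|^2$. Hence $|(\mathbb P_n-\mathbb E)[W(v-c_v)]|\le\zeta\|\nabla v\|$ for all $v$ in the space, where
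$$\zeta^2=\sum_{j,l}\big\{(\mathbb P_n-\mathbb E)[W(u_jq_l-c_{u_jq_l})]\big\}^2 .$$
The density bounds give
$$\mathbb E\zeta^2\le\frac{C}{nh'^d}\sum_{k\le N}k^{-2/p}\le Cr_n^2 .$$

On the Chernoff event, (7) now yields $\|\nabla v\|\le C(r_n+\zeta+b)$. Off that event the error is bounded. This proves the upper bound.

**Lower bound.** Take $X$ uniform, $\pi=1/2$, and $P_{0,x}$ uniform on $\Omega$. Put $\varepsilon=n^{-1/\{2+d/\gamma+(p-2)_+/s\}}$ and $h'\asymp\varepsilon^{1/\gamma}$. Take $h\asymp\varepsilon^{1/s}$ if $p\ge3$, and $h=1$ otherwise.

Partition $\Omega$ and $[0,1]^d$ into cubes of sides $h$ and $h'$, with corners $y_j$ and $x_l$. Let $\psi$ and $\chi$ be nonzero smooth bumps supported inside the unit cubes. For $\omega_{jl}\in\{0,1\}$, set
$$\phi_\omega(y,x)=\frac{|y|^2}2+c_0\,\varepsilon h\sum_{j,l}\omega_{jl}\,\psi\Big(\frac{y-y_j}h\Big)\chi\Big(\frac{x-x_l}{h'}\Big).$$

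For small $c_0$, Assumption 1 holds. Each $\nabla\phi_\omega(\cdot,x)$ maps every outcome cube onto itself, and the treated density is $1+O(c_0\varepsilon/h)$.

Changing one $\omega_{jl}$ changes the law of an observation by squared Hellinger distance at most $Cc_0^2\varepsilon^2h^{p-2}h'^d\le Cc_0^2/n$. It changes $g^*$ by squared norm of order $c_0^2\varepsilon^2h^ph'^d$. There are $h^{-p}h'^{-d}$ such changes, with disjoint supports. Assouad's lemma gives a mean squared error of at least $c\varepsilon^2$. ∎
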